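# THE ORDER OF THE CRANK–NICOLSON DISCRETE CLASSICAL OPTIMAL CONTROL PROBLEM OF A SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal control problem for a semilinear heat equation on a convex polyhedron is considered, with Dirichlet boundary condition, distributed cost and no state constraints. The control set is any compact set. The data are continuous in the control and twice continuously differentiable in the other variables, with global bounds on certain state derivatives. The problem is discretized by linear finite elements on quasi-uniform meshes, the Crank–Nicolson scheme and blockwise constant classical controls. First, quantitative conditions of Goh and Legendre–Clebsch type are derived for nearly optimal controls. Second, the error in the optimal value is proved to be $O(\Delta t^{3/2}|\log\Delta t|+h^2)$. This requires no convexity of the problem, no second order sufficient condition, no regularity of optimal controls and no relation between $\Delta t$ and $h$. Finally, the exponent $3/2$ is shown to be best possible on every convex polyhedron.

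**Introduction:** Chryssoverghi and Al-Hawasy [1] discretized a semilinear parabolic control problem by finite elements, the $\theta$-method and blockwise constant controls. They obtained existence and optimality conditions for the discrete problem, and stability estimates, one of which uses $\Delta t\le Ch^2$ when $\theta=1/2$. For such nonconvex problems, accumulation points of discrete optimal controls are known to be optimal in the classical or relaxed sense ([2],[3]), but these results give no rate.

The known rates rest on more structure. Those of [4],[5] concern first order time stepping near local solutions that satisfy second order sufficient conditions. Crank–Nicolson schemes were analysed for linear-quadratic problems in [6],[7], and for bang-bang solutions under a condition on the adjoint state in [8]. For integer controls, the rounding estimate of [9] is of first order in the time step. For affine ordinary differential systems, orders higher than one were obtained under additional conditions in [10]. For the general nonlinear coupling of state and control allowed in [1], we know of no earlier estimate better than first order in $\Delta t$.

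In this paper we find the order for $\theta=1/2$, the only value for which the scheme itself is of second order. Let $\bar G$ and $\bar G^n$ be the continuous and discrete optimal values of the problem without state constraints. Under the assumptions of Sections 1 and 2 we prove
$$|\bar G^n-\bar G|\le C\big(\Delta t^{3/2}|\log\Delta t|+h^2\big).$$
We also give one fixed problem for which $\bar G^n\le\bar G-c\Delta t^{3/2}+Ch^2$. For integral state constraints we obtain the rate only for the convex hulls of the attainable sets.

An oscillating control can change the cost by an amount of order $\Delta t$ through the interaction of state and control. The main idea is that, away from the boundary, a gain from fast oscillations can be turned into a much larger gain from slow ones. Near optimality therefore limits it. The resulting conditions are quantitative parabolic relatives of those of Goh [11]; see [12] for Goh's transformation in infinite dimensions, and [13] for oscillating variations in parabolic problems. Our rounding step adapts an idea of Bárány and Grinberg [14]. The example exploits the well known loss of positivity of the Crank–Nicolson scheme [15].

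We first describe the continuous and discrete problems, and represent their costs by bilinear forms. Then we derive the conditions for near optimality and use them to estimate the error in time. Finally we prove the full estimate and its sharpness.

**1. Description of the Continuous Problem:-** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded convex polyhedron. Let $I=(0,T)$, $Q=\Omega\times I$ and $D(x)=\operatorname{dist}(x,\partial\Omega)$. Let $U$ be a nonempty compact metric space. The *state equation* is
$$y_t-\Delta y=f(x,t,y,u)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(0)=0. \tag{1}$$
The *cost* is $G(u)=\int_Qg(x,t,y,u)\,dxdt$, and $\bar G$ is its infimum over measurable $u:Q\to U$. We suppose throughout:

**(H)** $f$, $g$ and their derivatives of order at most two with respect to $(x,t,y)$ are continuous on $\bar Q\times\mathbb R\times U$, and $f_y,f_{yy},g_{yy}$ are bounded.

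The constants $C,c>0$ depend only on $\Omega$, $T$, the regularity of the meshes, the global bounds in (H), and bounds for the functions in (H) on bounded sets. We often omit the argument $x$.

A *relaxed control* $\nu$ is a measurable map from $Q$ to the probability measures on $U$. A measure in the place of $u$ means integration with respect to it. By standard relaxation theory ([3],[16]), $\bar G$ is the minimum of $G$ over relaxed controls.

Functions on $Q$ are extended by zero unless stated otherwise. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\Omega\times\mathbb R)$, and $\|\cdot\|_Q$ for $L^2(Q)$. Let $\mathcal A=-\Delta$, with domain $H^2\cap H^1_0$, and put $\|b\|_{-1}=\|\mathcal A^{-1/2}b\|$.

The operator $R=(\partial_t+\mathcal A)^{-1}$ is causal and preserves positivity. It is the Fourier multiplier in time with symbol $(i\omega+\mathcal A)^{-1}$, and $R^*$ is its time reversal. Hence
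$$\|Rb\|+\|\partial_tRb\|+\|\mathcal ARb\|\le C\|b\|,\qquad \langle b,Rb\rangle=\|\nabla Rb\|^2=\|\nabla R^*b\|^2. \tag{2}$$

The *Hamiltonian* is $H(t,y,z,u)=zf(t,y,u)+g(t,y,u)$. For a relaxed control $\nu$ with state $y$, the *adjoint* $z$ solves $z=R^*H_y(t,y,z,\nu)$ in $Q$. We put
$$A=H_y(t,y,z,\nu),\qquad B=f(t,y,\nu),\qquad F=H(t,y,z,\nu)-Ay-Bz\quad\text{in }Q. \tag{3}$$
By the maximum principle, $y,z,A,B,F$ are bounded uniformly in $\nu$. We extend $y,z$ to all times by $y=RB$, $z=R^*A$. By (2), they are uniformly bounded in $H^1(\mathbb R;L^2)\cap L^2(\mathbb R;H^2)$. Moreover,
$$G(\nu)=\int_QF+\langle A,RB\rangle. \tag{4}$$

**2. Discretization and Representation of the Discrete Cost:-** Consider a quasi-uniform family of triangulations of $\bar\Omega$ into simplices $S$ of diameter at most $h$. Let $V_n\subset H_0^1(\Omega)$ be the continuous piecewise affine functions. Put $\tau=\Delta t=T/N$, $t_j=j\tau$ and $I_j=(t_j,t_{j+1})$. We always take $\tau\le\tau_0$, where $\tau_0$ is small and independent of $h$.

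Let $W^n$ be the set of $U$-valued controls that are constant on each block $S\times I_j$. With $y_{j+1/2}=(y_j+y_{j+1})/2$, the scheme of [1] for $\theta=1/2$ is: $y_0=0$, $y_j\in V_n$, and
$$\tfrac1\tau(y_{j+1}-y_j,v)+(\nabla y_{j+1/2},\nabla v)=(f(t_{j+1/2},y_{j+1/2},u_j),v),\qquad v\in V_n. \tag{5}$$
The *discrete cost* and the *discrete optimal value* are
$$G^n(u)=\tau\sum_{j=0}^{N-1}\int_\Omega g(t_{j+1/2},y_{j+1/2},u_j)\,dx,\qquad \bar G^n=\min_{W^n}G^n.$$

Let $\Pi$ denote averaging over the intervals $I_j$, $j\in\mathbb Z$. Consider the linear scheme with right hand side $\Pi b$, and let $R_{\tau h}b$ be the step function of its midpoint values. Let $R_\tau$ be the same operator with $H_0^1(\Omega)$ in place of $V_n$. Taking Fourier transforms,
$$R_\tau=\tilde R\,\Pi=\Pi\tilde R,\qquad \tilde R(\omega)=(i\tilde\omega+\mathcal A)^{-1},\qquad \tilde\omega=\tfrac2\tau\tan\tfrac{\tau\omega}2.$$

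For $\mathcal R\in\{R,R_\tau,R_{\tau h}\}$ and a relaxed control $\mu$, define
$$Y=\mathcal Rf(\bar t,Y,\mu)\ \text{ in }Q,\qquad G_{\mathcal R}(\mu)=\int_Qg(\bar t,Y,\mu). \tag{6}$$
Here $\bar t=t$ if $\mathcal R=R$; otherwise $\bar t$ is the midpoint of the interval $I_j$ containing $t$. The three costs are denoted by $G$, $G_\tau$ and $G^n$. Note that $G_\tau(\mu)=G_\tau(\Pi\mu)$.

**Lemma 2.1:**

(a) $\|R_\tau-R\|\le C\tau$ and $\|R_{\tau h}-R_\tau\|\le Ch^2$.

(b) For $\mathcal R=R,R_\tau$ we have $|\langle a,\mathcal Rb\rangle|\le\|a\|_{-1}\|b\|_{-1}$ and $\|\mathcal Rb\|+\|\mathcal R^*b\|\le C\|b\|_{-1}$.

(c) Equation (6) has a unique solution, and $\|Y-v\|_Q\le C\|\mathcal Rf(\bar t,v,\mu)-v\|_Q$ for every $v\in L^2(Q)$.

(d) $|G^n(\mu)-G_\tau(\mu)|\le Ch^2$.

**Proof:** (a) Let $w=R\Pi b$, and let $\bar w=(w(t_j)+w(t_{j+1}))/2$ on $I_j$. Integrating the equation of $w$ over $I_j$ gives
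$$\bar w=R_\tau b+\mathcal AR_\tau(\bar w-\Pi w).$$
We have $\|\mathcal AR_\tau\|\le1$ and $\|\bar w-w\|+\|\Pi w-w\|\le C\tau\|b\|$. Also $\|R(1-\Pi)\|=\|(1-\Pi)R^*\|\le C\tau$. The first bound follows.

Let $T_h$ be the Galerkin approximation of $\mathcal A^{-1}$. It is self-adjoint, and $\|T_h-\mathcal A^{-1}\|\le Ch^2$ [17]. The operator $R_{\tau h}-R_\tau$ is $\Pi$ followed by the multiplier
$$(1+i\tilde\omega T_h)^{-1}(T_h-\mathcal A^{-1})(1+i\tilde\omega\mathcal A^{-1})^{-1},$$
whose outer factors have norm at most one.

(b) This follows from the symbols.

(c) Use the norm $\|e^{-\gamma\bar t}\cdot\|_Q$ with $\gamma\tau\le1$. The weight replaces $i\omega$ by $\gamma+i\omega$, and $i\tilde\omega$ by $\frac2\tau\tanh\frac{\tau(\gamma+i\omega)}2$. Both have real part at least $\gamma/2$, so $\mathcal R$ has norm at most $2/\gamma$. For a fixed large $\gamma$, the map in (6) is a contraction with factor $1/2$.

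(d) Combine (a), (c) and $|g_y|\le C(1+|y|)$. ∎

**Lemma 2.2:** Let $\mathcal R=R$ or $R_\tau$, and let $\mu$ be a relaxed control. Let $y,z,r,A',B',F'\in L^2(Q)$ satisfy, a.e. in $Q$ and for all $Y,Z\in\mathbb R$,
$$|H(\bar t,Y,Z,\mu)-F'-A'Y-B'Z|\le C(|Y-y|^2+|Z-z|^2+r^2). \tag{7}$$
Then
$$\Big|G_{\mathcal R}(\mu)-\int_QF'-\langle A',\mathcal RB'\rangle\Big|\le C\big(\|\mathcal RB'-y\|_Q^2+\|\mathcal R^*A'-z\|_Q^2+\|r\|_Q^2\big).$$

**Proof:** Take $Y=y$, $Z=z\pm s$ in (7), subtract, and let $s\downarrow|r|$. This gives $|f(\bar t,y,\mu)-B'|\le C|r|$. By Lemma 2.1(c), the solution $Y$ of (6) satisfies
$$\|Y-y\|_Q\le C(\|\mathcal RB'-y\|_Q+\|r\|_Q).$$
Put $Z=\mathcal R^*A'$. Then $\langle Z,f(\bar t,Y,\mu)\rangle=\langle A',Y\rangle$, so
$$G_{\mathcal R}(\mu)=\int_QH(\bar t,Y,Z,\mu)-\langle A',Y\rangle.$$
Now insert (7), and use $\langle B',Z\rangle=\langle A',\mathcal RB'\rangle$. ∎

One case is used repeatedly. Let $y,z$ be the state and adjoint of $\nu$. Define $A_\mu,B_\mu,F_\mu$ by (3), with $(\bar t,\mu)$ in place of $(t,\nu)$ and the same $y,z$. These functions are linear in $\mu$, and we call them *frozen at $\nu$*. By (H) and the boundedness of $z$, they satisfy (7) with $r=0$. Thus $\Phi(\mu)=\int_QF_\mu+\langle A_\mu,\mathcal RB_\mu\rangle$ satisfies
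$$|G_{\mathcal R}(\mu)-\Phi(\mu)|\le C\big(\|\mathcal RB_\mu-y\|^2+\|\mathcal R^*A_\mu-z\|^2\big). \tag{8}$$

Next, fix an even Schwartz function $k\ge0$ with
$$\int k=1,\qquad k>0\text{ on }[-1,1],\qquad 0\le\hat k(\xi)\le(1-\xi^2)^+.$$
To obtain one, take $\hat k$ proportional to $\phi*\phi$, where $\phi\in C_c^\infty$ is even and nonnegative, and dilate $k$ sufficiently.

For $0<\sigma\le1$ put $k_\sigma=\sigma^{-1}k(\cdot/\sigma)$, and define on $I$
$$(P_\sigma v)(t)=\int_Ik_\sigma(t-s)v(s)\,ds+v(t)\int_{\mathbb R\setminus I}k_\sigma(t-s)\,ds.$$
This is a symmetric Markov kernel $P_\sigma(t,ds)$, so it maps relaxed controls to relaxed controls. Since $\|P_\sigma\phi-\phi\|_Q\le C\sigma\|\phi_t\|$, duality and (2) give
$$\|RP_\sigma B-y\|+\|R^*P_\sigma A-z\|\le C\sigma. \tag{9}$$
We shall use the multipliers
$$m_\sigma=\hat k(\sigma\omega)^2,\qquad \mathsf s=\frac{\sin(\tau\omega/2)}{\tau\omega/2},\qquad R^\flat=\mathbf 1_{\{|\tau\omega|<\pi\}}\,\mathsf s^{-2}\tilde R.$$

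**Lemma 2.3:** For every relaxed control $\nu$, with $A,B,F$ as in (3),
$$G(P_\sigma\nu)=\int_QF+\langle A,m_\sigma RB\rangle+O(\sigma^{3/2}), \tag{10a}$$
$$G_\tau(P_\tau\nu)=\int_QF+\langle A,m_\tau\mathsf s^2\tilde RB\rangle+O(\tau^{3/2}), \tag{10b}$$
$$G_\tau(\nu)=\int_QF+\langle A,R^\flat B\rangle+O(\tau^2)\qquad\text{if }\nu=\Pi\nu. \tag{10c}$$

**Proof:** We treat (10a) and (10b) together, with $\mathcal R=R$ in the first case, and $\mathcal R=R_\tau$, $\sigma=\tau$ in the second. Write $H_t(s)=H_t(s,y(s),z(s),\nu(s))$. Expand $H(\bar t,Y,Z,\nu(s))$ first in $(Y,Z)$ about $(y(s),z(s))$, and then in $\bar t$ about $s$. After integration against $P_\sigma(t,ds)$, this gives (7) for $\mu=P_\sigma\nu$, with
$$A'=P_\sigma A,\qquad B'=P_\sigma B,\qquad F'=P_\sigma F+\int(\bar t-s)H_t(s)P_\sigma(t,ds),$$
$$r^2=\int\big(|\bar t-s|^2+|y(t)-y(s)|^2+|z(t)-z(s)|^2\big)P_\sigma(t,ds).$$
Here $\|r\|_Q\le C\sigma$. By (9) and Lemma 2.1(a), the error in Lemma 2.2 is $O(\sigma^2)$.

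We have $\int_{\mathbb R}k_\sigma(t-s)(\bar t-s)\,dt=0$. Indeed, $k$ is even; and in the discrete case $\bar t-t$ is $\tau$-periodic with mean zero, while $\hat k(2\pi j)=0$ for $j\ne0$. By the symmetry of $P_\sigma$,
$$\Big|\int_Q(F'-F)\Big|\le C\int_I\int_{\mathbb R\setminus I}k_\sigma(t-s)|\bar t-\bar s|\,dtds\le C\sigma^2.$$

Now put $v=P_\sigma B-k_\sigma*B$. It is bounded and has $L^1$ norm $O(\sigma)$, so $\|v\|\le C\sigma^{1/2}$. Furthermore,
$$|\langle v,\phi\rangle|=\Big|\int_I\int_{\mathbb R\setminus I}k_\sigma(t-s)\,(B(s),\phi(s)-\phi(t))\,dtds\Big|\le C\sigma^{3/2}\|\phi_t\|.$$
By (2) and Lemma 2.1(a), $\|\mathcal Rv\|\le C\sigma^{3/2}$. The same holds for $A$ and $\mathcal R^*$. Therefore
$$G_{\mathcal R}(P_\sigma\nu)=\int_QF+\langle k_\sigma*A,\mathcal R(k_\sigma*B)\rangle+O(\sigma^{3/2}),$$
which proves (10a).

For step functions $v,w$ we have
$$\langle v,\tilde Rw\rangle=\langle v,R^\flat w\rangle. \tag{11}$$
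This holds because the Plancherel integrand on the left is $\mathsf s^2$ times a $2\pi/\tau$-periodic function, and $\sum_j\mathsf s(\omega+2\pi j/\tau)^2=1$. If a function $v$ has $\hat v=0$ for $|\tau\omega|\ge1$, Poisson's formula gives $\widehat{\Pi v}=\mathsf s^2\hat v$ on $|\tau\omega|<\pi$. Together with (11), this proves (10b).

If $\nu=\Pi\nu$, then $(1-\Pi)A$, $(1-\Pi)B$ and $(1-\Pi)H_t$ are $O(\tau)$ in $L^2$. In particular $\int_Q(\bar t-t)H_t=O(\tau^2)$. The first step, with the identity in place of $P_\sigma$, and (11) give
$$G_\tau(\nu)=\int_QF+\langle\Pi A,R^\flat\Pi B\rangle+O(\tau^2).$$
The symbol $\omega R^\flat$ is uniformly bounded, so $(1-\Pi)R^\flat$ and $R^\flat(1-\Pi)$ have norm $O(\tau)$. Removing the two projections therefore costs $O(\tau^2)$. ∎

**3. Necessary Conditions for Near Optimality:-** Fix $C_0>0$; the constants in this section may depend on it. Let $a,b$ be real functions on $Q$, bounded by $C_0$. We say that $(a,b)$ has *defect* $\gamma>0$ if
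$$\langle\chi a,R(\chi b)\rangle+C_0\big(\|R(\chi b)\|^2+\|R^*(\chi a)\|^2\big)\ge-\gamma\quad\text{for all measurable }|\chi|\le1. \tag{12}$$
Lemma 4.1 will show that two-sided variations of a nearly optimal control give such pairs.

A *strip of width* $r\le1$ is a set $\{(x,t)\in Q:\ |x_1-\xi|\le r,\ t'<t<t'+2r^2\}$.

**Lemma 3.1:** Let $\beta\ge0$ be bounded and vanish outside a strip of width $r$. Put $e=\langle\beta,R\beta\rangle$. Then
$$\|R\beta\|^2+\|R^*\beta\|^2\le Cre, \tag{13a}$$
$$\Big(\int_Q\beta W\Big)^2\le Ce\big(\|W\|_0^2+r^2\|\nabla W\|_0^2\big),\qquad W\in H_0^1(\Omega). \tag{13b}$$

**Proof:** Let $w=R\beta$ and $t''=t'+2r^2$. Since $w\beta\ge0$, the energy identity gives $\|w(t)\|_0^2\le2e$ for all $t$. Also $\|\nabla w\|^2=e$. Then (13b) follows from
$$\int_Q\beta W=(w(t''),W)+\int_{t'}^{t''}(\nabla w,\nabla W)\,dt.$$

Let $p=1+(x_1-\xi)^2/r^2$. We have $p\le2$ on the strip and $|\nabla p|^2\le4p/r^2$. Hence
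$$\frac d{dt}\int_\Omega pw^2\le4(w,\beta)+2r^{-2}\|w\|_0^2,$$
and so $\int_\Omega p\,w(t'')^2\le12e$. For $\phi\in H_0^1(\Omega)$,
$$\int_\Omega\phi^2/p\le\pi r\sup_{x_1}\int\phi^2\,dx_2\cdots dx_d\le Cr\|\nabla\phi\|_0^2.$$
Thus $\|\mathcal A^{-1/2}w(t'')\|_0^2\le Cre$, and
$$\|w\|^2\le4r^2e+\tfrac12\|\mathcal A^{-1/2}w(t'')\|_0^2\le Cre.$$
Time reversal gives the bound for $R^*\beta$. ∎

For points $p,q\in\mathbb R^{d+1}$ and for $\varepsilon>0$, put
$$\Psi(p,q)=|a(p)b(q)-a(q)b(p)|,\qquad L(\varepsilon)=\log(3+1/\varepsilon).$$
The next theorem says that locally, and on average, $a$ and $b$ are nearly proportional with a nonnegative ratio.

**Theorem 3.1: (Quantitative Legendre–Clebsch and Goh Conditions)** Let $(a,b)$ have defect $\gamma$.

(a) $\int_Q(ab)^-\le C\gamma^{1/3}$.

(b) Partition $\mathbb R^{d+1}$ into congruent boxes $X$, each the product of a cube of side at most $\varepsilon$ and a time interval of length at most $\varepsilon^2$. Then
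$$\sum_X\frac1{|X|}\int_X\int_X\Psi\le C\big(\varepsilon L(\varepsilon)+(\gamma L(\varepsilon))^{1/3}\big).$$

**Proof:** (a) Condition (12) is unchanged if we exchange $a,b$ and reverse time. So it suffices to treat the sets
$$Q_\eta=\{ab<0,\ \eta|b|/2<|a|\le\eta|b|\},\qquad \eta=1,\tfrac12,\tfrac14,\dots$$
Let $r=c\eta$. Cut $Q$ by a grid of step $r$ in $x_1$ and step $r^2$ in $t$. Let $\chi_i$ equal $\operatorname{sign}b$ on the part of $Q_\eta$ in the $i$-th piece, and zero elsewhere. Put $\beta_i=\chi_ib\ge0$ and $e_i=\langle\beta_i,R\beta_i\rangle$. Positivity of $R$ gives
$$\langle\chi_ia,R\beta_i\rangle\le-\eta e_i/2,\qquad \|R^*(\chi_ia)\|\le\|R^*\beta_i\|.$$
Apply (12) to $\chi=\sum_i\pm\chi_i$ and average over all choices of signs. The cross terms vanish. If $c$ is small, (13a) then gives $\sum_ie_i\le4\gamma/\eta$.

Let $\ell>0$, and let $\xi_i$ be the centre in $x_1$ of the $i$-th grid cell. Use (13b) with
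$$W_i=\min(1,D/\ell)\,(2-|x_1-\xi_i|/r)^+.$$
Since $|\{D<\ell\}|\le C\ell$, we have $\sum_i(\|W_i\|_0^2+r^2\|\nabla W_i\|_0^2)\le C(r^{-2}+\ell^{-1})$. The Cauchy–Schwarz inequality gives
$$\int_{Q_\eta}|b|\le C\ell+C(\gamma/\eta)^{1/2}(\eta^{-1}+\ell^{-1/2}).$$
Take $\ell=(\gamma/\eta)^{1/3}$. As $|ab|\le C\eta|b|$ on $Q_\eta$,
$$\int_{Q_\eta}|ab|\le C\min\big(\eta,\ \gamma^{1/3}\eta^{2/3}+\gamma^{1/2}\eta^{-1/2}\big).$$
Sum over $\eta$, using the first bound for $\eta\le\gamma^{1/3}$ and the second otherwise.

(b) Let $r$ be a small constant, fixed below. The left side is at most $C$, so we may assume $\varepsilon\le r/2$. Put $L=L(\varepsilon)$ and $\ell=\varepsilon+(\gamma L)^{1/3}$.

Call $X$ *interior* if $X\subset Q$ and $D_X:=\inf_XD\ge\ell$. The other boxes meeting $Q$ have total measure $O(\ell)$, and so contribute $O(\ell)$. For an interior box put
$$\iota_X=\min_{\xi\in\mathbb R^2,\,|\xi|=1}\frac1{|X|}\int_X|\xi_1a+\xi_2b|.$$
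Since $\Psi$ is invariant under rotations of $(a,b)$, the box contributes at most $C|X|\iota_X$.

The averages of $(\chi a,\chi b)$ over $X$, for $|\chi|\le1$, form a compact convex set. Its support function is at least $\iota_X$ on unit vectors, so it contains the disc of radius $\iota_X$ about the origin. Hence there is $\chi_X$, supported in $X$ and with $|\chi_X|\le1$, for which these averages are $(-\iota_X/2,\ \iota_X/2)$.

Divide the interior boxes into $O(r^{-3})$ families, each contained in a strip of width $r$. It suffices to treat one family. Summing over it, put
$$s=\sum(\ell/D_X)^{1/2}\mathbf 1_X,\qquad \chi=s\sum\chi_X,\qquad \beta=\frac s2\sum\iota_X\mathbf 1_X,$$
and let $e=\langle\beta,R\beta\rangle$, $\zeta=\varepsilon\|s\|$. Then $|\chi|\le1$ and
$$\zeta^2\le C\varepsilon^2\ell\int_{\{D\ge\ell\}}\frac{dx}D\le C\varepsilon^2\ell L.$$

We have $\chi a=-\beta+a'$ and $\chi b=\beta+b'$, where $a',b'$ have mean zero on every box and $|a'|+|b'|+\beta\le Cs$. Poincaré's inequality on the boxes gives, for $v=a'$ or $b'$,
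$$|\langle v,\phi\rangle|\le C\zeta\big(\|\nabla\phi\|+\varepsilon\|\phi_t\|\big).$$
Taking $\phi=Rv$ and using (2), we get $\|\nabla Rv\|=\|\nabla R^*v\|\le C\zeta$. Taking $\phi=R\beta$, $R^*\beta$ and $Rb'$, we get
$$\langle\chi a,R(\chi b)\rangle\le-e+C\zeta e^{1/2}+C\zeta^2.$$
By (13a) and Poincaré's inequality in $\Omega$,
$$\|R(\chi b)\|^2+\|R^*(\chi a)\|^2\le Cre+C\zeta^2.$$
These constants do not depend on $r$. For small $r$, (12) gives $e\le C(\gamma+\varepsilon^2\ell L)$.

Finally use (13b) with $W=(D+\ell)^{1/2}-\ell^{1/2}$. Here $\|W\|_0^2+\|\nabla W\|_0^2\le CL$, and $W\ge cD_X^{1/2}$ on each interior box. Thus
$$\sum|X|\iota_X\le C(eL/\ell)^{1/2}\le C\big((\gamma L/\ell)^{1/2}+\varepsilon L\big).$$
The choice of $\ell$ gives (b). ∎

We now apply these conditions to multipliers. A symbol $K(\omega)$, which is a function of $\mathcal A$, is said to be *of type* $(\alpha,\vartheta)$ if it has the following properties.

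1. $K(-\omega)=\overline{K(\omega)}$ and $\operatorname{Re}K(\omega)\ge0$.
2. $K$ is a sum of at most two terms $\kappa(\omega)\prod_{j=1}^J(i\lambda_j(\omega)+\mathcal A)^{-1}$. Here $J\in\{1,2\}$, the $\lambda_j$ are real, $\kappa\in C_c^\infty$, and $|\operatorname{supp}\kappa|\le C/\vartheta$.
3. For some $\Lambda\ge c/\vartheta$, on $\operatorname{supp}\kappa$ and for $l=0,1,2$,
$$|\kappa^{(l)}|\le C\alpha\Lambda^J\vartheta^l,\qquad|\lambda_j|\ge c\Lambda,\qquad|\lambda_j^{(l)}|\le C\Lambda\vartheta^l.$$

**Lemma 3.2:** Let $K$ be of type $(\alpha,\vartheta)$, and let $(a,b)$ have defect $\gamma$. Let $\tilde a,\tilde b$ be functions on $\Omega\times\mathbb R$, bounded by $C$, with $\|\tilde a-a\|_{L^1}+\|\tilde b-b\|_{L^1}\le C\vartheta^{1/2}$. Then
$$\langle\tilde a,K\tilde b\rangle\ge-C\alpha\big(\vartheta^{1/2}L(\vartheta)+(\gamma L(\vartheta))^{1/3}\big).$$

**Proof:** For $s>0$, the kernel of $\exp(-se^{\pm i\pi/4}\mathcal A)$ is bounded in modulus by $Cs^{-d/2}e^{-c|x-x'|^2/s}$ ([18], Theorem 3.4.8). For $\lambda>0$,
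$$(i\lambda+\mathcal A)^{-1}=e^{-i\pi/4}\int_0^\infty\exp\big(-se^{-i\pi/4}(i\lambda+\mathcal A)\big)\,ds,$$
and the conjugate formula applies for $\lambda<0$. Hence a product of $j$ of the resolvents in $K$, $1\le j\le4$, has kernel bounded by $C\Lambda^{-j}\mathcal G(x-x')$, where
$$\mathcal G(x)=\int_0^\infty\Lambda e^{-c\Lambda s}s^{-d/2}e^{-c|x|^2/s}\,ds.$$
The kernel of $\partial_\omega^lK$ is therefore bounded by $C\alpha\vartheta^l\mathcal G(x-x')$ for $l\le2$. By Fourier inversion and two integrations by parts, the space-time kernel of $K$ is bounded by $\mathcal K(p-q)$, where
$$\mathcal K(x,t)=C\alpha\,\vartheta^{-1}(1+|t|/\vartheta)^{-2}\mathcal G(x),\qquad \int\mathcal K\le C\alpha.$$
In particular, replacing $(\tilde a,\tilde b)$ by $(a,b)$ costs $O(\alpha\vartheta^{1/2})$.

Put $v=\operatorname{sign}(b)\sqrt{(ab)^+}$. We claim that
$$|a(p)b(q)-v(p)v(q)|\le\Psi(p,q)+\tfrac12\big((ab)^-(p)+(ab)^-(q)\big).$$
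Let $X_1=a(p)b(q)$ and $X_2=a(q)b(p)$, so that $X_1X_2=(ab)(p)\,(ab)(q)$. If $ab>0$ at both points, then $v(p)v(q)$ is the signed geometric mean of $X_1$ and $X_2$, and lies between them. Otherwise $v(p)v(q)=0$. In that case $|X_1|\le|X_1-X_2|$ if $X_1X_2\le0$, while $|X_1|\le|X_1-X_2|+\sqrt{X_1X_2}$ if $ab<0$ at both points. This proves the claim.

Since $\langle v,Kv\rangle\ge0$, we obtain
$$\langle a,Kb\rangle\ge-\iint\mathcal K(p-q)\Psi(p,q)\,dpdq-C\alpha\int_Q(ab)^-.$$
Theorem 3.1(a) bounds the last term.

For the first term, $\mathcal K/\alpha$ is dominated by a mixture of the $L^1$-normalized indicators of the sets
$$\{|x|_\infty\le2^i\sqrt s,\ |t|\le2^j\vartheta\},\qquad i,j\ge0,\ s>0,$$
with weights $C2^{id}e^{-c4^i}2^{-j}\Lambda e^{-c\Lambda s}ds$. If $p-q$ lies in such a set, then $p$ and $q$ share a box in one of $2^{d+1}$ shifted grids with sides $2^{i+1}\sqrt s$ and $2^{j+1}\vartheta$. Apply Theorem 3.1(b) to these grids, with $\varepsilon=2(2^i\sqrt s+\sqrt{2^j\vartheta})$. We have $L(\varepsilon)\le CL(\vartheta)$. The weights have bounded total mass, and the integral of $\varepsilon$ against them is at most $C(\Lambda^{-1/2}+\vartheta^{1/2})\le C\vartheta^{1/2}$. ∎

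**4. The Error of the Discretization in Time:-** In this section $\nu$ is any relaxed control, and $A,B$ are given by (3). We put
$$\Gamma(\rho)=G(P_\rho\nu)-\bar G\ge0,\qquad E(\rho)=\rho^{3/2}L(\rho),\qquad 0<\rho\le1.$$
Let $\psi=\mathbf 1_{(0,1)}-\mathbf 1_{(-1,0)}$, $\psi_\rho=\rho^{-1}\psi(\cdot/\rho)$ and $c_0=\min_{[-1,1]}k$.

**Lemma 4.1:** There is a pair $(a,b)$ with defect $C(\Gamma(\rho)+\rho^2)$ whose $L^1$ distance from $c_0(\psi_\rho*A,\ \psi_\rho*B)$ is at most $C\rho$. The constant $C_0$ does not depend on $\nu$ or $\rho$.

**Proof:** Let $\mu=P_\rho\nu$. Let $\delta=c_0\psi_\rho*\nu$ for $\rho<t<T-\rho$, and $\delta=0$ otherwise. The signed measure $\delta$ has mass zero and satisfies $|\delta|\le\mu$. So $\mu\pm\chi\delta$ are relaxed controls whenever $|\chi|\le1$.

Freeze the coefficients at $\nu$, with $\mathcal R=R$, and put $a=A_\delta$, $b=B_\delta$. The $L^2$ bounds on $y_t,z_t$ give the stated $L^1$ estimate; the excluded end intervals contribute $O(\rho)$. They also give $\|A_\mu-P_\rho A\|+\|B_\mu-P_\rho B\|\le C\rho$. By (8) and (9),
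$$\Phi(\mu)\le\bar G+\Gamma(\rho)+C\rho^2,$$
$$\Phi(\mu\pm\chi\delta)\ge\bar G-C\big(\rho^2+\|R(\chi b)\|^2+\|R^*(\chi a)\|^2\big).$$
The mean of $\Phi(\mu+\chi\delta)$ and $\Phi(\mu-\chi\delta)$ is $\Phi(\mu)+\langle\chi a,R(\chi b)\rangle$. This gives (12). ∎

Let $\mathcal P=\{2^j\tau:j\in\mathbb Z\}\cap(0,1]$ and $\mathcal P^+=\mathcal P\cap[\tau,1]$. For $\mathcal P'=\mathcal P$ or $\mathcal P^+$, put
$$\Sigma(\sigma,\mathcal P')=E(\sigma)+\sum_{\rho\in\mathcal P'}\min(\rho,\sigma^2/\rho)\big(\Gamma(\rho)L(\rho)\big)^{1/3}.$$
Summing geometric series gives
$$\sum_{\rho\in\mathcal P}\min(\rho,\sigma^2/\rho)\rho^{1/2}L(\rho)\le CE(\sigma),\qquad \sum_{\rho\in\mathcal P}\min(\rho,\sigma^2/\rho)L(\rho)^{1/3}\le C\sigma L(\sigma)^{1/3}. \tag{14}$$

**Lemma 4.2:** We have
$$G(P_\sigma\nu)\le G(\nu)+C\Sigma(\sigma,\mathcal P),\qquad\sigma\in\mathcal P, \tag{15a}$$
$$G_\tau(P_\tau\nu)\le G(\nu)+C\Sigma(\tau,\mathcal P), \tag{15b}$$
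$$G(P_\sigma\nu)\le G_\tau(\nu)+C\Sigma(\sigma,\mathcal P^+),\qquad\sigma\in\mathcal P^+,\ \text{ if }\nu=\Pi\nu. \tag{15c}$$

**Proof:** By (4) and Lemma 2.3, we must bound $\langle A,MB\rangle$ from below for the three multipliers
$$M_1=(1-m_\sigma)R,\qquad M_2=R-m_\tau\mathsf s^2\tilde R,\qquad M_3=R^\flat-m_\sigma R.$$
For $M_2$ we set $\sigma=\tau$.

On $|\tau\omega|<\pi$ we have $|\omega|\le|\tilde\omega|\le|\omega|/\cos(\tau\omega/2)$. Since $\operatorname{Re}(i\lambda+\mathcal A)^{-1}=\mathcal A(\lambda^2+\mathcal A^2)^{-1}$, it follows that
$$\cos^2(\tau\omega/2)\operatorname{Re}R\le\operatorname{Re}\tilde R\le\operatorname{Re}R.$$
Also $\mathsf s^2\le1$, and $m_\sigma\le\cos^2(\tau\omega/2)$ for $\sigma\ge\tau$. As $m_\sigma=0$ for $|\sigma\omega|\ge1$, all three multipliers have nonnegative real part on the whole line.

Choose an even smooth $\varphi\ge0$, supported in $1/2\le|\xi|\le2$, with $\sum_j\varphi(2^j\xi)=1$ for $\xi\neq0$. Split $M$ into the pieces $M\varphi(\rho\omega)$, $\rho=2^j\tau$. The sum of the pieces with $\rho>1$ is supported in $|\omega|\le2$ and has norm $O(\sigma^2)$.

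The function $|\hat\psi(\xi)|=4\sin^2(\xi/2)/|\xi|$ does not vanish for $0<|\xi|<2\pi$. Hence
$$\langle A,M\varphi(\rho\omega)B\rangle=\langle\psi_\rho*A,K_\rho(\psi_\rho*B)\rangle,\qquad K_\rho=\frac{M\varphi(\rho\omega)}{|\hat\psi(\rho\omega)|^2}.$$
We claim that $K_\rho$ is of type $(\min(\rho,\sigma^2/\rho),\ \rho)$, with $\Lambda=1/\rho$. Here $\rho\in\mathcal P$ for $M_1,M_2$, and $\rho\in\mathcal P^+$ for $M_3$. Indeed, the resolvent identity gives
$$M_2=(1-m_\tau\mathsf s^2)R+im_\tau\mathsf s^2(\tilde\omega-\omega)R\tilde R,$$
$$M_3=(\mathsf s^{-2}-m_\sigma)R-i\mathsf s^{-2}(\tilde\omega-\omega)R\tilde R\qquad(|\tau\omega|\le2).$$
In all three cases the coefficient of $R$ is $O(\min(1,\sigma^2\omega^2))$. The product $R\tilde R$ occurs only for $\rho\ge\tau$, where $\tilde\omega$ is comparable to $\omega$, and its coefficient is $O(\tau^2|\omega|^3)$. The same bounds hold after applying $\omega\partial_\omega$ once or twice. This proves the claim. Lemmas 3.2 and 4.1, with (14), now bound the sum of these pieces from below by $-C\Sigma$.

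It remains to treat the part of $M_3$ with $\rho<\tau$. This part equals $R^\flat\sum_{\rho<\tau}\varphi(\rho\omega)$ and is supported in $1\le|\tau\omega|\le\pi$. Split it by the factors $\varphi(2^j(\pi-|\tau\omega|))$, $j\ge-2$, and divide each piece by $|\hat\psi(\tau\omega)|^2$. On the $j$-th piece $|\tilde\omega|$ is comparable to $\Lambda=2^j/\tau$, and each derivative costs a factor $C2^j\tau$. So the resulting symbol is of type $(2^{-j}\tau,\ 2^j\tau)$. By Lemma 3.2, and Lemma 4.1 with $\rho=\tau$, these pieces contribute at least
$$-C\sum_{j\ge-2}2^{-j}\tau\Big(2^{j/2}\tau^{1/2}L(\tau)+(\Gamma(\tau)L(\tau))^{1/3}\Big)\ge-C\Sigma(\sigma,\mathcal P^+).\qquad∎$$

**Theorem 4.1:** For every relaxed control $\nu$,
$$G_\tau(P_\tau\nu)-\bar G\le C\big(G(\nu)-\bar G+E(\tau)\big). \tag{16}$$
If $\nu=\Pi\nu$, then
$$G_\tau(\nu)\ge\bar G-CE(\tau),\qquad G(P_\tau\nu)-\bar G\le C\big((G_\tau(\nu)-\bar G)^++E(\tau)\big). \tag{17}$$

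**Proof:** For (16), let $\mathcal P'=\mathcal P$ and $\Gamma_0=G(\nu)-\bar G+E(\tau)$. For (17), let $\mathcal P'=\mathcal P^+$ and $\Gamma_0=(G_\tau(\nu)-\bar G)^++E(\tau)$. In both cases
$$\Xi=\sup_{\rho\in\mathcal P'}\frac{\Gamma(\rho)}{\Gamma_0+E(\rho)}$$
is finite, because $\Gamma$ is bounded and $\Gamma_0>0$. By (14) and Young's inequality,
$$\Sigma(\sigma,\mathcal P')\le E(\sigma)+C\Xi^{1/3}\big(\sigma(\Gamma_0L(\sigma))^{1/3}+E(\sigma)\big)\le C(1+\Xi^{1/3})(\Gamma_0+E(\sigma)).$$
Insert this in (15a) or (15c), respectively. We get $\Xi\le C(1+\Xi^{1/3})$, so $\Xi\le C$ and $\Sigma(\tau,\mathcal P')\le C\Gamma_0$.

Now (15b) gives (16). In the second case, (15c) gives
$$\bar G\le G(P_\tau\nu)\le G_\tau(\nu)+C\Gamma_0.$$
This proves the second inequality in (17). It also proves the first, since $\Gamma_0=E(\tau)$ whenever $G_\tau(\nu)\le\bar G$. ∎

**5. The Error of the Discrete Classical Problem:-** We still have to pass to $U$-valued controls that are constant on each simplex. Let $\Pi_h$ denote averaging over the simplices.

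**Lemma 5.1:** If $\nu$ is an optimal relaxed control, then $G(\Pi_h\nu)\le\bar G+Ch^2$.

**Proof:** Freeze the coefficients at $\nu$, with $\mathcal R=R$. For a relaxed control $\mu$ put $a=A_{\mu-\nu}$, $b=B_{\mu-\nu}$. By (8) and Lemma 2.1(b),
$$G(\mu)=\bar G+\int_QH(t,y,z,\mu-\nu)+O(\|a\|_{-1}^2+\|b\|_{-1}^2). \tag{18}$$
Applying this along segments starting at $\nu$ gives the minimum principle $H(t,y,z,\nu)=\min_UH(t,y,z,\cdot)$ a.e.

Take $\mu=\Pi_h\nu$. Exchanging the two variables of integration on $S$ gives
$$\Big|\int_Sb\,dx\Big|\le\frac C{|S|}\int_S\int_S\big(|x-x'|+|y(x)-y(x')|\big)\,dxdx'.$$
So $\|\Pi_hb\|\le Ch$ by Poincaré's inequality. Also $\|(1-\Pi_h)b\|_{-1}\le Ch$, and hence $\|b\|_{-1}\le Ch$. In the same way $\|a\|_{-1}\le Ch$.

It remains to bound the integral in (18). Omitting $t$, write $Z(x)=(x,y(x),z(x))$, and regard $H$ as a function of $Z$ and the control. For $\xi\in\mathbb R^d$ put $\Omega_\xi=\Omega\cap(\Omega-\xi)$ and
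$$J(\xi)=\int_I\int_{\Omega_\xi}\big[H(Z(x),\nu(x+\xi))-H(Z(x),\nu(x))\big]\,dxdt.$$
The integrand is nonnegative by the minimum principle, and $|S|\ge ch^d$. So the integral in (18) is at most $Ch^{-d}\int_{|\xi|\le h}J(\xi)\,d\xi$.

The function $\Theta(x)=\nabla_ZH(Z(x),\nu(x))$ is bounded. Taylor's formula gives
$$J(\xi)+J(-\xi)=\sum_\pm\int_I\int_{\Omega_{\pm\xi}}\Theta(x)\cdot\big(Z(x\pm\xi)-Z(x)\big)\,dxdt+O(|\xi|^2).$$
On $\Omega_\xi\cap\Omega_{-\xi}$ the two terms form a second difference of $Z$. They contribute $O(|\xi|^2)$, since $Z$ is bounded in $L^2(I;H^2)$. The remaining points satisfy $D\le|\xi|$. They contribute at most
$$C|\xi|\int_I\int_{\{D\le2|\xi|\}}|\nabla Z|\le C|\xi|^2,$$
by the trace inequality for $\nabla Z$. Thus $J(\xi)\le C|\xi|^2$, and the lemma follows. ∎

**Lemma 5.2:** For every blockwise constant relaxed control $\mu$, there is $u\in W^n$ with $G_\tau(u)\le G_\tau(\mu)+C(h^2+\tau^2)$.

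**Proof:** Freeze the coefficients at $\mu$, using its continuous state and adjoint $y,z$, with $\mathcal R=R_\tau$. By Lemma 2.1(a),
$$\|R_\tau B_\mu-y\|+\|R_\tau^*A_\mu-z\|\le C\tau.$$
For $u\in W^n$ put $a=\Pi(A_u-A_\mu)$ and $b=\Pi(B_u-B_\mu)$. Since $\Phi$ is quadratic,
$$\Phi(u)=\Phi(\mu)+\sum_{S,j}\big(l_{Sj}(u_{Sj})-l_{Sj}(\mu_{Sj})\big)+\langle a,R_\tau b\rangle,$$
with continuous functions $l_{Sj}$ on $U$. By (8) and Lemma 2.1(b), it suffices to make the sum nonpositive while keeping $\|a\|_{-1}+\|b\|_{-1}\le Ch$.

Fix $j$. To a simplex $S$ and a value $v\in U$ attach the vector
$$\Big(\int_S\Pi A_v|_{I_j},\ \int_S\Pi B_v|_{I_j},\ l_{Sj}(v)\Big)\in\mathbb R^3.$$
We use the Shapley–Folkman lemma [19]: a point of $\sum_i\operatorname{co}X_i$, where $X_i\subset\mathbb R^3$, is a sum of points $x_i\in\operatorname{co}X_i$ with $x_i\in X_i$ for all but at most three indices.

Join two simplices when they share a face. Choose a spanning tree of this graph, rooted at a simplex with a face on $\partial\Omega$. Initially each simplex carries $\mu_{Sj}$ and is called undecided. Visit the simplices from the leaves to the root. At $S$, apply the Shapley–Folkman lemma to the undecided simplices in the subtree of $S$. This keeps the sum of their vectors unchanged, and gives all but at most three of them a final value in $U$. At the end, give each of the last three or fewer simplices a value minimizing $l_{Sj}$.

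The sum of the $l_{Sj}$ has not increased. After the visit to $S$, at most three simplices of its subtree are changed. So the integral $b_S$ of $b|_{I_j}$ over this subtree satisfies $|b_S|\le Ch^d$.

For $\phi\in H_0^1(\Omega)$, let $\phi_S$ be its mean on $S$. Let $S'$ be the parent of $S$; for the root put $S'=\emptyset$, $\phi_{S'}=0$. Then $|\phi_S-\phi_{S'}|\le Ch^{1-d/2}\|\nabla\phi\|_{L^2(S\cup S')}$. Summation by parts on the tree gives
$$|(b|_{I_j},\phi)|\le\Big|\sum_Sb_S(\phi_S-\phi_{S'})\Big|+Ch\|\nabla\phi\|_0\le Ch\|\nabla\phi\|_0.$$
Hence $\|b\|_{-1}\le Ch$, and the same argument applies to $a$. ∎

**Theorem 5.1: (Error Estimate)** Let $\Omega$ be a bounded convex polyhedron, let $U$ be compact, let (H) hold, and let the meshes be quasi-uniform. Then, for all $h$ and all $\Delta t\le\tau_0$,
$$|\bar G^n-\bar G|\le C\eta_n,\qquad \eta_n=\Delta t^{3/2}|\log\Delta t|+h^2.$$
Moreover, if $u\in W^n$ and $G^n(u)\le\bar G^n+\varepsilon$, then the relaxed control $P_\tau u$ satisfies $G(P_\tau u)\le\bar G+C(\varepsilon+\eta_n)$.

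**Proof:** For every $u\in W^n$, Lemma 2.1(d) and (17) give
$$G^n(u)\ge G_\tau(u)-Ch^2\ge\bar G-C\eta_n.$$

Conversely, let $\nu$ be an optimal relaxed control. Then $\mu=\Pi P_\tau\Pi_h\nu$ is blockwise constant. By Lemma 5.1, and (16) applied to $\Pi_h\nu$, we have $G_\tau(\mu)\le\bar G+C\eta_n$. Lemmas 5.2 and 2.1(d) give $u\in W^n$ with $G^n(u)\le\bar G+C\eta_n$.

The last assertion follows from this upper bound, Lemma 2.1(d) and the second inequality in (17). ∎

In particular, the error is $O(h^2)$ for time steps as large as $(h^2/|\log h|)^{2/3}$.

**Corollary 5.1:** In the same setting, let $g_0,\dots,g_m$ satisfy the conditions on $g$ in (H), with functionals $G_l$ and $G_l^n$. Then the convex hulls of
$$\{(G_0,\dots,G_m)(\nu):\nu\text{ relaxed}\}\quad\text{and}\quad\{(G_0^n,\dots,G_m^n)(u):u\in W^n\}$$
are at Hausdorff distance at most $C\eta_n$.

**Proof:** Apply Theorem 5.1 to $g=\sum\lambda_lg_l$ with $|\lambda|=1$. The constant is uniform in $\lambda$, so the two support functions differ by at most $C\eta_n$ on the unit sphere. ∎

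Thus, for the integral equality and inequality constraints of [1], the Lagrangian dual functions converge at this rate on bounded sets of multipliers. We do not prove a rate for the constrained optimal value itself, where a duality gap may occur.

**6. Sharpness of the Exponent:-** Let $\Omega$ be any bounded convex polyhedron, and take
$$U=[-1,1]\ \text{ or }\ U=\{-1,0,1\},\qquad f=(u^+)^2,\qquad g=(u^-)^2y.$$
These data satisfy (H). The value $1$ heats, the value $-1$ pays the current temperature, and the value $0$ does nothing.

**Theorem 6.1:** For this problem $\bar G=0$, while for all $h$ and all sufficiently small $\Delta t$,
$$\bar G^n\le-c\,\Delta t^{3/2}+Ch^2.$$

**Proof:** Continuous states are nonnegative and $u=0$ has zero cost. So $\bar G=0$ and $\bar G^n\le0$.

Put $r=\kappa\sqrt\tau$, with a small constant $\kappa$ fixed below. If $h>r/2$, the assertion follows from $\bar G^n\le0$. Otherwise let $q$ be the indicator of the union of the simplices contained in $\{D\le r\}$. Then $q=1$ on $\{D\le r/2\}$. Define
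$$u_j=q\ \text{ if }j\equiv0,\qquad u_j=-q\ \text{ if }j\equiv2\pmod4,\qquad u_j=0\ \text{ if }j\text{ is odd}.$$
By Lemma 2.1(d), it suffices to show that
$$G_\tau(u)=\tau\sum_{j\equiv2}(q,y_{j+1/2})\le-c\tau^{3/2},$$
where $y_j$ solves (5) with $H_0^1(\Omega)$ in place of $V_n$.

We first need three elliptic estimates. Testing with $W=\min(D,r)$ gives
$$(q,\mathcal A^{-1}q)\ge(q,W)^2/\|\nabla W\|_0^2\ge cr^3.$$
Since $D$ is concave and $|\nabla D|=1$ a.e., the comparison principle gives
$$0\le\mathcal A^{-1}q\le rW-\tfrac12W^2\le\tfrac12r^2,\qquad 0\le(1+\tfrac\tau2\mathcal A)^{-1}1\le1-e^{-D\sqrt{2/\tau}}.$$
Consequently $(q,\mathcal A^{-1}q)\le Cr^3$, and
$$\big(\mathcal A^{-1}q,(1+\tfrac\tau2\mathcal A)^{-1}q\big)\le\tfrac12r^2\big(q,(1+\tfrac\tau2\mathcal A)^{-1}1\big)\le C\kappa r^3.$$

The source in step $j$ is $\frac14(1+i^j+(-1)^j+(-i)^j)q$. The scheme has a solution $w_j$ of period four, namely
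$$4w_j=\mathcal A^{-1}q-\tfrac\tau2(-1)^jq+2\operatorname{Re}\Big[\tfrac{2i^j}{1+i}\big(\tfrac{2i}\tau+\mathcal A\big)^{-1}q\Big].$$
In particular $\|w_0\|_0\le C\tau$. The alternating term has zero midpoint values, so for $j\equiv2$,
$$4w_{j+1/2}=\big[\mathcal A^{-1}-2\mathcal A(\mathcal A^2+4/\tau^2)^{-1}\big]q.$$
For $\xi>0$,
$$\frac1\xi-\frac{2\xi}{\xi^2+4/\tau^2}=-\frac1\xi+\frac2{\xi(1+\tau^2\xi^2/4)}\le-\frac1\xi+\frac4{\xi(1+\tau\xi/2)}.$$
By the spectral theorem and the elliptic estimates, $4(q,w_{j+1/2})\le-cr^3+C\kappa r^3$ for $j\equiv2$. Fix $\kappa$ so small that the right side is at most $-cr^3/2$.

The difference $v_j=y_j-w_j$ solves the homogeneous scheme with $v_0=-w_0$. Its energy identity gives $\tau\sum_j\|\nabla v_{j+1/2}\|_0^2\le\frac12\|w_0\|_0^2\le C\tau^2$. Hence
$$\tau\sum_j|(q,v_{j+1/2})|\le C(q,\mathcal A^{-1}q)^{1/2}\,\tau\le C\tau^{7/4}.$$
Therefore $G_\tau(u)\le-c\tau^{3/2}+C\tau^{7/4}$, which proves the theorem. ∎

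So the exponent $3/2$ in Theorem 5.1 cannot be increased. In this example the error is not $O(h^2)$ when $\Delta t\to0$ and $\Delta t/h^{4/3}\to\infty$. We do not know whether the logarithm in Theorem 5.1 is needed.
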